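# Data-driven Synchronization without Identification by Linear Time-Varying Protocols

Claude

*Autonomous unpublished manuscript*

**Abstract.** We consider a network of identical discrete-time LTI systems with an unknown model, and noiseless input-state data from one of them. All systems run the same linear protocol, which may be time-varying and have memory. The relevant eigenvalues of the interconnection matrix lie in a given compact set that excludes zero. We characterize the data from which uniform exponential synchronization can be guaranteed. If the set is finite and real, as for a known connected undirected graph, the data suffice exactly when they suffice to stabilize a single system. Neither system matrix then has to be identified. The protocol has infinite, exponentially fading memory, and in general it cannot be periodic. In contrast, the data must determine the state matrix if the set is not real, if it has positive logarithmic capacity, or if it has at least two points and the protocol is time-invariant. For known real spectra, we also treat outliers and bound the tolerable noise.

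## 1. Introduction

Synchronizing identical linear systems is a simultaneous stabilization problem: one controller has to stabilize $(A,\lambda B)$ for every relevant eigenvalue $\lambda$ of the interconnection matrix (Fax and Murray, 2004). In discrete time, the spread of these eigenvalues limits what a static gain can do (You and Xie, 2011; Gu et al., 2012). Time variation helps. Gains that cycle through the reciprocal eigenvalues bring integrators to consensus in finite time (Hendrickx et al., 2014; Yi et al., 2020), and one periodic controller can stabilize finitely many given plants (Khargonekar et al., 1985). These results assume that the model is available.

The data informativity framework of van Waarde et al. (2020) replaces the model by the set of all systems consistent with measured data. One of its main findings is that stabilization needs less than identification. For instance, full-rank data recorded under a stabilizing state feedback certify that feedback, although they leave $B$ completely undetermined. The framework was applied to heterogeneous networks by Jiao et al. (2021) and Eising and Cortés (2022).

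The closest work is Li and Camlibel (2025). They collect data from one system of a homogeneous network with a known positive spectrum, and characterize when one static gain synchronizes all consistent networks. They name noise and unknown topologies as further problems. A more basic question also remains: can a network be synchronized without identifying its systems, and how much more data does it need than a single system?

We answer this question for all linear protocols that are common to the systems and act on their relative state measurements. Let the relevant eigenvalues lie in a compact set $E$ with $0\notin E$.

- If $E$ is real and has capacity zero, in particular if it is real and finite, the network needs no additional data. Informativity for synchronization is then equivalent to informativity for stabilizing one system, with arbitrarily small loss in decay rate (Theorem 6).
- For every other $E$, the data must determine $A$. Stabilizability and two explicit inequalities then decide informativity (Theorem 6).
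- If $E$ has at least two points, time-invariant protocols require $A$ to be determined. This applies to the static gains of Li and Camlibel (2025). Periodic protocols also fail on closed-loop data, except in a degenerate case (Theorem 7).

The first statement is the main result. Its difficulty is that the consistent systems form an unbounded set, so a gain that suits one eigenvalue can be arbitrarily bad for another. We use a causal change of coordinates in time, based on Newton interpolation, that replaces the unknown $A$ by $A-z_tI$ for a sequence $z_t$ of our choice. In these coordinates, a stabilizing gain acts as a deadbeat gain. An irrational rotation supplies nodes $z_t$ for which the change of coordinates and its inverse are bounded.

Section 2 contains the model-based results, and Section 3 the data-driven results. Section 4 deals with noise. Section 5 gives an example, and Section 6 concludes.

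### Notation

The all-ones vector is $\mathbf 1$. For a square matrix $A$, $\rho(A)$ is its spectral radius, and $M(A)=\prod_i\max\{1,|\lambda_i(A)|\}$ is its Mahler measure. It is *Schur* if $\rho(A)<1$. A right inverse of $X$ is written $X^R$, and $\|f\|_E=\max_E|f|$. The letter $c$ denotes positive constants that may change from line to line.

A *kernel* is a family of matrices $K(k,s)$, $k,s\ge0$, that vanish for $k<s$. It acts on sequences by $(Kx)(k)=\sum_sK(k,s)x(s)$, and kernels multiply as block triangular matrices. Constant matrices are identified with block diagonal kernels, and $S$ is the unit delay. A kernel is *$N$-periodic* if $K(k+N,s+N)=K(k,s)$, and *time-invariant* if it is $1$-periodic.

## 2. Synchronization for network systems

Consider $p\ge2$ systems
$$x_i(k+1)=Ax_i(k)+Bu_i(k),\qquad x_i\in\mathbb R^n,\quad u_i\in\mathbb R^m, \tag{1}$$
coupled by the protocol
$$u_i(k)=\sum_{t=0}^kK(k,t)\sum_{j=1}^pc_{ij}x_j(t). \tag{2}$$
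Here $K$ is any real $m\times n$ kernel. The *interconnection matrix* $C=[c_{ij}]$ is real and satisfies $C\mathbf 1=\mu\mathbf 1$ for some $\mu$. We write $\Lambda(C)$ for the set of its other $p-1$ eigenvalues.

A *trajectory started at time $s$* is zero before time $s$, is arbitrary at time $s$, and obeys (1)–(2) for $k\ge s$.

**Definition 1.** The network is *synchronized with rate* $\gamma\in(0,1)$ if there is $c$ such that, for all $k\ge s\ge0$, every trajectory started at time $s$ satisfies
$$\max_{i,j}\|x_i(k)-x_j(k)\|\le c\gamma^{k-s}\max_{i,j}\|x_i(s)-x_j(s)\|.$$
It is *synchronized* if this holds for some $\gamma\in(0,1)$.

By superposition, uniformity in $s$ implies that bounded disturbances in (1) cause bounded disagreement.

Our knowledge of the topology is an inclusion $\Lambda(C)\subseteq E$. A known topology corresponds to $E=\Lambda(C)$. The following is assumed throughout.

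**Assumption 2.** The set $E\subset\mathbb C\setminus\{0\}$ is nonempty, compact, and closed under conjugation.

Define the kernel
$$\Phi_\lambda=\big(I-S(A+\lambda BK)\big)^{-1}. \tag{3}$$
Thus $\Phi_\lambda(k,s)x_s$ is the trajectory of $x(k+1)=Ax(k)+\lambda B(Kx)(k)$ started from $x_s$ at time $s$. We say that $K$ *stabilizes* $(A,\lambda B)$, with rate $\gamma<1$, if $\|\Phi_\lambda(k,s)\|\le c\gamma^{k-s}$ for all $k\ge s$.

The usual modal decomposition remains valid in this setting.

**Proposition 3.**

(i) *Let $0\notin\Lambda(C)$. The network is synchronized if and only if $K$ stabilizes $(A,\lambda B)$ for all $\lambda\in\Lambda(C)$. If it does so with rate $\gamma$, the network is synchronized with every rate in $(\gamma,1)$.*

(ii) *If $K$ stabilizes $(A,\lambda B)$ for all $\lambda\in E$, then $c$ and $\gamma$ can be chosen independently of $\lambda\in E$.*

**Proof.** (i) The equations are real, so we may allow complex trajectories. Take a unitary $Q$ with first column $\mathbf 1/\sqrt p$ such that $Q^*CQ=[\tau_{ij}]$ is upper triangular, and let $y=(Q^*\otimes I)x$. The norm of $(y_2,\dots,y_p)$ is equivalent to the disagreement in Definition 1. For $i\ge2$,
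$$y_i(k+1)=Ay_i(k)+\sum_{j\ge i}\tau_{ij}v_j(k),\qquad v_j=BKy_j.$$
If $w$ is an eigenvector of $[\tau_{ij}]_{i,j\ge2}$ for $\lambda$, then $w\otimes\Phi_\lambda(k,s)x_s$ solves these equations. This proves necessity.

For sufficiency, use induction from $i=p$ downwards. With $\lambda=\tau_{ii}$,
$$y_i(k)=\Phi_\lambda(k,s)y_i(s)+\sum_{t=s}^{k-1}\Phi_\lambda(k,t+1)\sum_{j>i}\tau_{ij}v_j(t).$$
If the $v_j$ with $j>i$ decay with every rate above $\gamma$, uniformly in $s$, then so does $y_i$. So does $v_i$, because $\tau_{ii}\ne0$ allows us to solve the equation of $y_i$ for $v_i$.

(ii) Fix $\lambda_0\in E$. The kernel
$$H=SBK\Phi_{\lambda_0}=\lambda_0^{-1}(\Phi_{\lambda_0}-I-SA\Phi_{\lambda_0})$$
decays exponentially, and $\Phi_\lambda=\Phi_{\lambda_0}(I-(\lambda-\lambda_0)H)^{-1}$. For some $\gamma<1$, both $H$ and $\Phi_{\lambda_0}$ are bounded in the submultiplicative norm $\sup_s\sum_k\gamma^{s-k}\|\cdot(k,s)\|$. The Neumann series gives uniform constants near $\lambda_0$. Compactness of $E$ finishes the proof. ∎

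The size of $E$ is measured by its *convergence factor*
$$\theta(E)=\inf_{d\ge1}e_d^{1/d},\qquad e_d=\min\{\|f\|_E:\ \deg f\le d,\ f(0)=1\}. \tag{4}$$
Since $e_{d+d'}\le e_de_{d'}$, the infimum is also the limit as $d\to\infty$. By the symmetry of $E$, real polynomials suffice. By definition,
$$|f(0)|\,\theta(E)^d\le\|f\|_E\quad\text{whenever }\deg f\le d. \tag{5}$$
This quantity is classical in iterative linear algebra (Driscoll et al., 1998). For $0<a<b$, we have $\theta([a,b])=(\sqrt b-\sqrt a)/(\sqrt b+\sqrt a)$. We call $E$ *polar* if $\theta(E)=0$. This is equivalent to zero logarithmic capacity (see Ransford, 1995). Finite sets are polar.

The next proposition is a gain-margin result. We need it only for data that determine $A$.

**Proposition 4.** *Suppose that $A$ is not Schur, and let $r=\operatorname{rank}B$. There is a real kernel that stabilizes $(A,\lambda B)$ for all $\lambda\in E$ if and only if $(A,B)$ is stabilizable and*
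$$\theta(E)\rho(A)<1,\qquad\theta(E)^rM(A)<1. \tag{6}$$

**Proof.** Write $\theta=\theta(E)$, and let $q\ge1$ be the number of eigenvalues of $A$ of modulus at least one, counted with multiplicity.

We start with necessity. If $w^*A=zw^*$ and $w^*B=0$, then $w^*\Phi_\lambda(k,0)=z^kw^*$. Hence $(A,B)$ is stabilizable.

The entries of $\Phi_\lambda(k,0)$ are polynomials in $\lambda$ of degree at most $k$, and $\Phi_0(k,0)=A^k$. The truncation of $I-S(A+\lambda BK)$ to times $0,\dots,k$ has determinant one, and its coefficient of $\lambda$ has rank at most $rk$. By Jacobi's formula for the minors of an inverse, every minor of $\Phi_\lambda(k,0)$ has degree at most $rk$. Proposition 3(ii) and (5) give
$$\theta^k\|A^k\|\le c\gamma^k,\qquad\theta^{rk}\|(\wedge^qA)^k\|\le c\gamma^{qk},$$
where $\wedge^qA$ is the $q$th compound matrix. Its spectral radius is $M(A)$, so (6) follows.

For sufficiency, we may assume that $B$ has $r$ independent columns. In real Jordan coordinates, split the state into $x_u\in\mathbb R^q$ and a stable part. The corresponding pair $(A_u,B_u)$ is controllable. Let $a_j\ge1$ be the eigenvalue modulus belonging to the $j$th coordinate of $x_u$. By (6), there are $\vartheta\in(\theta,1)$ and $\tau_j\in(0,1)$ with
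$$a_j\vartheta^{\tau_j}<1,\qquad\sum_j\tau_j<r.$$
Put $d_j=\lceil\tau_jN\rceil$. For large $N$, we have $d_j\le N-q$ and $\sum_jd_j\le r(N-q)$. There are also real polynomials $f_j(\lambda)=1-\lambda g_j(\lambda)$ of degree at most $d_j$ with $\|f_j\|_E\le\vartheta^{d_j}$.

Take a table with $r$ rows for the inputs and $N-q$ columns for the times $0,\dots,N-q-1$. Fill it row by row with $d_1$ copies of $1$, then $d_2$ copies of $2$, and so on. No index occurs twice in a column. This is the wrap-around rule of McNaughton (1959).

We now control $x(k+1)=Ax(k)+\lambda Bu(k)$. Let $v=A_u^Nx_u(0)$. The controller can read $\lambda u(k)$ from $x(k+1)-Ax(k)$. In the earliest cell containing $j$, it applies $\delta v_j$, where $\delta>0$. In each later such cell, it applies the number read from the preceding one. In empty cells it applies zero.

At time $N-q$, the numbers $g_j(\lambda)v_j$ are therefore real linear functions of the observed states, with coefficients independent of $\lambda$. Choose the last $q$ inputs linearly so that
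$$\sum_{k=N-q}^{N-1}A_u^{N-1-k}B_uu(k)=-\big(g_j(\lambda)v_j\big)_{j=1}^q.$$
For fixed $N$, this gives $x_u(N)=(f_j(\lambda)v_j)_j+O(\delta)\|x_u(0)\|$, uniformly on $E$. Since $|v_j|\le cN^qa_j^N\|x_u(0)\|$, we can choose first $N$ and then $\delta$ so that $\|x_u(N)\|\le\frac12\|x_u(0)\|$.

Restart this law every $N$ steps. In each full period, the inputs are bounded by a constant times the initial value of $\|x_u\|$. Hence the stable part also decays exponentially. A trajectory started inside a period grows by at most a fixed factor before the next restart. ∎

## 3. Data-driven synchronization

The true pair $(A,B)$ is now unknown. From one system we record
$$U_-=[u(0)\ \cdots\ u(T-1)],\quad X_-=[x(0)\ \cdots\ x(T-1)],\quad X_+=[x(1)\ \cdots\ x(T)].$$
We denote these data by $\mathcal D$, and the nonempty set of consistent systems by
$$\Sigma_{\mathcal D}=\{(A,B):X_+=AX_-+BU_-\}.$$
Nothing below requires the columns to come from one trajectory.

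**Definition 5.** The data are *informative for synchronization on $E$* if one real kernel synchronizes the network for all $(A,B)\in\Sigma_{\mathcal D}$ and all interconnection matrices, of any size, with $\Lambda(C)\subseteq E$. Such a kernel is called *synchronizing*. The constants in Definition 1 may depend on $(A,B,C)$.

Every $\lambda\in E$ is an eigenvalue of an admissible $C$ of size two or three. By Proposition 3, $K$ is thus synchronizing exactly when it stabilizes $(A,\lambda B)$ for all $(A,B)\in\Sigma_{\mathcal D}$ and $\lambda\in E$.

Two conditions on the data play a role. The first is
$$\operatorname{rank}X_-=n,\qquad\operatorname{rank}(X_+-zX_-)=n\quad\text{for all }|z|\ge1. \tag{7}$$
Its second part holds if and only if all consistent systems are stabilizable (van Waarde et al., 2020, Thm. 8). If $X_-$ has full row rank and the columns of $Y$ are a basis of $\ker X_-$, then
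$$(X_+-zX_-)[X_-^R\ \ Y]=[X_+X_-^R-zI\ \ \ X_+Y].$$
By the Hautus test, (7) therefore holds exactly when $X_+X_-^R$ is Schur for some right inverse. This is the condition for one static gain to stabilize all consistent systems (van Waarde et al., 2020, Thm. 16). With $F=X_+X_-^R$ and $K_0=U_-X_-^R$, every consistent system satisfies $A+BK_0=F$.

The second condition is
$$\operatorname{rank}\begin{bmatrix}X_-\\U_-\end{bmatrix}=n+\operatorname{rank}U_-. \tag{8}$$
It says that $\xi^\top X_-+\eta^\top U_-=0$ implies $\xi=0$. Equivalently, all consistent systems have the same $A$.

**Theorem 6.** *The data are informative for synchronization on $E$ if and only if (7) holds together with at least one of the following conditions:*

(a) *$E$ is real and polar.*

(b) *Condition (8) holds, and the common state matrix $A$ is Schur or satisfies (6) with*
$$r=\operatorname{rank}\begin{bmatrix}X_-\\X_+\end{bmatrix}-n.$$

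*Moreover, suppose that (a) holds and $\rho(X_+X_-^R)<\gamma<1$. Then one kernel with $\|K(k,s)\|\le c\gamma^{k-s}$ synchronizes all the networks in Definition 5 with rate $\gamma$.*

For the Laplacian of a known connected undirected graph, informativity is therefore equivalent to (7), whatever the graph. The next theorem shows that simpler protocols cannot achieve this.

**Theorem 7.** *Let $E$ have at least two elements.*

(i) *If there is a time-invariant synchronizing kernel, then (8) holds.*

(ii) *Suppose that (7) holds and $U_-=K_0X_-$, and let $F=X_+X_-^R$. If there is a periodic synchronizing kernel, then $K_0F^n=0$. The converse holds if $E$ is finite and real.*

### 3.1 Construction of the protocol

Case (a) of Theorem 6 rests on the following proposition. We allow several pairs $(F_i,K_i)$ for use in Section 4.

**Proposition 8.** *Let $E$ be real and polar. Let $F_i\in\mathbb R^{n\times n}$ and $K_i\in\mathbb R^{m\times n}$, $i=1,\dots,\nu$, and let $\max_i\rho(F_i)<\gamma<1$. There is a real kernel with $\|K(k,s)\|\le c\gamma^{k-s}$ that stabilizes $(A,\lambda B)$ with rate $\gamma$ whenever $\lambda\in E$ and $A+BK_i=F_i$ for some $i$.*

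Its proof uses three lemmas. The first concerns the Newton basis of polynomials (see Walsh, 1935). Given complex nodes $z_0,z_1,\dots$, put
$$\omega_t(z)=\prod_{i<t}(z-z_i),\qquad P_t(\zeta)=\prod_{i<t}(1-z_i\zeta).$$
Define mutually inverse scalar kernels $W$ and $V$ by
$$\omega_t(z)=\sum_sW(t,s)z^s,\qquad z^k=\sum_tV(k,t)\omega_t(z).$$
For an integer $L\ge1$, the $j$th *block* is $\{jL,\dots,jL+L-1\}$, where $j\ge0$. Let $q_j=\omega_{jL+L}/\omega_{jL}$. Given matrices $G_t\in\mathbb R^{m\times n}$, define
$$K(k,s)=\sum_{t=s}^kV(k,t)\,G_t\,W(t,s). \tag{9}$$

**Lemma 9.**

(i) *$W(t,s)$ is the coefficient of $\zeta^{t-s}$ in $P_t$, and $V(k,t)$ is the coefficient of $\zeta^{k-t}$ in $1/P_{t+1}$.*

(ii) *If every $q_j$ is real and $G_t$ is constant on each block, then the kernel (9) is real.*

(iii) *For the kernel (9), let $x(k)=\Phi_\lambda(k,s)x_s$ and $\hat x=Wx$. Then $\hat x(t)=0$ for $t<s$, $\hat x(s)=x_s$, and, with $W(t,-1)=0$,*
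$$\hat x(t+1)=(A+\lambda BG_t-z_tI)\hat x(t)+W(t,s-1)x_s,\qquad t\ge s. \tag{10}$$

**Proof.** (i) The claim on $W$ is immediate. The identity $z\omega_t=\omega_{t+1}+z_t\omega_t$ gives $V(k+1,t)=V(k,t-1)+z_tV(k,t)$. Hence the series $V_t=\sum_kV(k,t)\zeta^{k-t}$ satisfy $(1-z_t\zeta)V_t=V_{t-1}$, where $V_{-1}=1$.

(ii) The polynomial $\sum_{t<jL}V(k,t)\omega_t(z)$ is the remainder of $z^k$ on division by the real polynomial $\omega_{jL}$. Its coefficients are therefore real. Consequently, the sum of $V(k,t)W(t,s)$ over any block is real.

(iii) For all $k\ge0$, we have $x(k+1)=Ax(k)+\lambda B(Kx)(k)+d(k)$. Here $d(k)=x_s$ if $k=s-1$, and $d(k)=0$ otherwise. Multiply by $W(t,k)$ and sum over $k$. By the identity used in (i), the left side becomes $\hat x(t+1)+z_t\hat x(t)$. Since $(WKx)(t)=G_t\hat x(t)$, we obtain (10). ∎

If $A+\lambda BG_t=F$ throughout block $j$, the transition matrix of (10) over that block is $q_j(F)$. We can make it vanish by including the eigenvalues of $F$ among the nodes. Repeating only these nodes would in general make $W$ and $V$ unbounded. The second lemma adds nodes that compensate for them.

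**Lemma 10.** *Let $F$ be a real square matrix and let $\rho(F)<\gamma<1$. There are $L$, $c$, and nodes with $|z_t|<\gamma$ such that every $q_j$ is real, $q_j(F)=0$, and*
$$|W(t,s)|+|V(t,s)|\le c\gamma^{t-s}\quad\text{for all }t\ge s. \tag{11}$$

**Proof.** Choose $\beta\in(\rho(F),\gamma)$ and an integer $h>\sum_{k\ge1}|\operatorname{tr}F^k|\beta^{-k}$. The function
$$\Theta(\phi)=\phi-\frac1h\sum_{k\ge1}\frac{\operatorname{tr}F^k}{k\beta^k}\sin k\phi$$
is smooth, has positive derivative, and satisfies $\Theta(\phi+2\pi)=\Theta(\phi)+2\pi$. Thus $w(\tau)=\beta\exp(\mathrm i\,\Theta^{-1}(2\pi\tau))$ is smooth and $1$-periodic. For $k\ge1$,
$$\int_0^1(w^k+\bar w^k)\,d\tau=\frac{\beta^k}{\pi}\int_0^{2\pi}\cos(k\phi)\,\Theta'(\phi)\,d\phi=-\frac{\operatorname{tr}F^k}{h}.$$
For $|\zeta|\le1/\gamma$, it follows that
$$g(\tau,\zeta)=-\sum_{k\ge1}\frac{\zeta^k}{k}\Big(w(\tau)^k+\bar w(\tau)^k+\frac{\operatorname{tr}F^k}{h}\Big)$$
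has mean zero in $\tau$. Since $\beta<\gamma$, its third derivative in $\tau$ is bounded uniformly in $\zeta$. Its Fourier coefficients therefore satisfy $g_0(\zeta)=0$ and $|g_a(\zeta)|\le c|a|^{-3}$ for integers $a\ne0$.

For such $a$, the distance from $a\sqrt2$ to the nearest integer $b$ is at least $1/(4|a|)$, because $|2a^2-b^2|\ge1$. Hence $|e^{2\pi\mathrm ia\sqrt2}-1|\ge1/|a|$. Summing geometric series gives, for every $J$,
$$\Big|\sum_{l=0}^{J-1}g(l\sqrt2,\zeta)\Big|\le\sum_{a\ne0}2|a|\,|g_a(\zeta)|\le c.$$

Let the nodes of block $j$ be the eigenvalues of $F$, with multiplicities, together with $w(l\sqrt2)$ and $\bar w(l\sqrt2)$ for $jh\le l<(j+1)h$. Then $q_j$ is real, and $q_j(F)=0$ by the Cayley–Hamilton theorem. Moreover,
$$P_{jL}(\zeta)=\exp\sum_{l=0}^{jh-1}g(l\sqrt2,\zeta).$$
Each $P_t$ differs from some $P_{jL}$ by fewer than $L$ factors, whose moduli lie in $[1-\beta/\gamma,\,2]$. Thus $P_t$ and $1/P_t$ are bounded on $|\zeta|\le1/\gamma$, uniformly in $t$. Lemma 9(i) and Cauchy's estimates yield (11). ∎

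The third lemma selects scalar gains. For finite $E$, it suffices to cycle through the numbers $1/\lambda$, as in finite-time consensus. The general case uses the dyadic pattern of Kakutani's weighted shift (see Halmos, 1982).

**Lemma 11.** *Let $E$ be real and polar. There is a bounded real sequence $\kappa_j$ such that, for every $\delta>0$, some $c$ satisfies*
$$\prod_{j=a}^{a+N-1}|1-\lambda\kappa_j|\le c\delta^N\quad\text{for all }a,N\ge0\text{ and }\lambda\in E.$$

**Proof.** For each $i\ge1$, choose $f_i(\lambda)=\prod_{l=1}^{d_i}(1-\lambda\kappa_{i,l})$ with $d_i\ge1$ and $\|f_i\|_E\le\exp(-2^id_i)$. Let $\bar\kappa=\max_E1/|\lambda|$. Replacing $\kappa_{i,l}$ by the nearest point of $[-\bar\kappa,\bar\kappa]$ does not increase $|1/\lambda-\kappa_{i,l}|$ for $\lambda\in E$. We may therefore assume that all $\kappa_{i,l}$ lie in this interval.

Along the indices with $j+1\equiv2^{i-1}\pmod{2^i}$, let $\kappa_j$ cycle through $\kappa_{i,1},\dots,\kappa_{i,d_i}$. This defines $\kappa_j$ for every $j\ge0$. A window of length $N$ contains at least $\lfloor N/(2^id_i)\rfloor$ disjoint full cycles of level $i$. Together they contribute a factor of at most $\exp(2^id_i-N)$.

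Use this bound for $i=1,\dots,I$, and bound each remaining factor by $b=1+\bar\kappa\max_E|\lambda|$. The product is at most $c_I(be^{-I})^N$. Since $I$ is arbitrary, the claim follows. ∎

**Proof of Proposition 8.** Choose $\gamma_0$ with $\max_i\rho(F_i)<\gamma_0<\gamma$. Take the nodes of Lemma 10 for $\operatorname{diag}(F_1,\dots,F_\nu)$ and $\gamma_0$, and the gains of Lemma 11. Set $G_t=\kappa_jK_i$ on block $j\nu+i-1$, and define $K$ by (9). This kernel is real by Lemma 9(ii). By (11),
$$\|K(k,s)\|\le c(k-s+1)\gamma_0^{k-s}\le c\gamma^{k-s}.$$

Fix $\lambda\in E$ and $(A,B)$ with $A+BK_i=F_i$. Over block $j\nu+i-1$, the transition matrix of the homogeneous part of (10) is
$$q_{j\nu+i-1}\big(F_i+(\lambda\kappa_j-1)BK_i\big).$$
This is a matrix polynomial in the bounded variable $\lambda\kappa_j-1$. Its degree is at most $L$, its coefficients are bounded uniformly in $j$, and its constant term is zero. Its norm is therefore at most $c|1-\lambda\kappa_j|$.

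The one-step matrices in (10) are bounded. Hence the transition over the blocks $j\nu,\dots,j\nu+\nu-1$ has norm at most $c_0|1-\lambda\kappa_j|$, with $c_0$ independent of $j$. Apply Lemma 11 with $\delta=\gamma_0^{\nu L}/c_0$. Incomplete groups of blocks at the two ends of a time interval contribute bounded factors. The transition matrix from any time $t'$ to any $t\ge t'$ thus has norm at most $c\gamma_0^{t-t'}$.

Now (10) and (11) give $\|\hat x(t)\|\le c(t-s+1)\gamma_0^{t-s}\|x_s\|$. Since $x=V\hat x$, another use of (11) gives
$$\|\Phi_\lambda(k,s)\|\le c(k-s+1)^2\gamma_0^{k-s}\le c\gamma^{k-s}.$$
The last constant depends on $(A,B)$, but the kernel does not. ∎

### 3.2 Proofs of the theorems

We use an elementary estimate from potential theory. For a compact $J\subset\mathbb R$ of measure $|J|>0$ and any $z\in\mathbb C$,
$$\frac1{|J|}\int_J\log|\alpha-z|\,d\alpha\ge\log\frac{|J|}{2e}. \tag{12}$$
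Indeed, $|\alpha-z|\ge|\alpha-\operatorname{Re}z|$, and the resulting integral is smallest when $J$ is an interval centered at $\operatorname{Re}z$.

**Lemma 12.** *Suppose that the data are informative for synchronization on $E$, and that $\xi^\top X_-+\eta^\top U_-=0$ for real vectors with $\xi\ne0$. Then $\eta\ne0$, and $E$ is real and polar.*

**Proof.** Let $K$ be synchronizing, let $(A,B)\in\Sigma_{\mathcal D}$, and choose a real $v$ with $\xi^\top v=1$. The systems
$$(A_\alpha,B_\alpha)=(A+\alpha v\xi^\top,\ B+\alpha v\eta^\top),\qquad\alpha\in\mathbb R, \tag{13}$$
are all consistent. Let $g_k(\alpha,\lambda)=\xi^\top\Phi_\lambda(k,0)v$, computed for (13). By induction on $k$, $\Phi_\lambda(k,0)v$ has degree at most $k$ in $\alpha$, and its coefficient of $\alpha^k$ is $f_k(\lambda)v$, where
$$f_k(\lambda)=\prod_{t<k}\big(1+\lambda\,\eta^\top K(t,t)v\big).$$
By Proposition 3(ii), the compact sets
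$$J_b=\{\alpha\in[-b,b]:\ |g_k(\alpha,\lambda)|\le b\text{ for all }k\ge0,\ \lambda\in E\}$$
increase to $\mathbb R$ as $b\to\infty$. Hence $|J_b|\to\infty$. Summing (12) over the zeros of $g_k(\cdot,\lambda)$ gives $|f_k(\lambda)|\le b(2e/|J_b|)^k$. Therefore $\|f_k\|_E^{1/k}\to0$.

Since $f_k(0)=1$, we obtain $\theta(E)=0$. If $\eta=0$, then $f_k=1$, a contradiction. Finally, $|1+\lambda\kappa|\ge|\operatorname{Im}\lambda|/|\lambda|$ for every real $\kappa$, so $E$ is real. ∎

**Proof of Theorem 6.** Suppose first that the data are informative. Lemma 12 shows that $X_-$ has full row rank. By Proposition 4, every consistent system is stabilizable. Thus (7) holds. If (a) fails, Lemma 12 also gives (8).

Next, suppose that (7) and (8) hold. Let $\Pi$ be the orthogonal projector onto $\operatorname{im}U_-$. All consistent systems share $A$ and $BU_-$, and hence also $B_0=B\Pi$. The pair $(A,B_0)$ is itself consistent, so it is stabilizable. If $K$ stabilizes $(A,\lambda B_0)$ for all $\lambda\in E$, then $\Pi K$ is synchronizing. Informativity is therefore equivalent to the existence of such a $K$.

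By (8), $U_-\ker X_-=\operatorname{im}U_-$. Hence $\operatorname{im}B_0=X_+\ker X_-$, whose dimension is the number $r$ in (b). If $A$ is Schur, we can take $K=0$. Otherwise, Proposition 4 shows that $K$ exists exactly when (6) holds. This completes the proof of necessity and proves sufficiency in case (b).

Finally, suppose that (7) and (a) hold. All consistent systems satisfy $A+BK_0=F$, where $F=X_+X_-^R$ is Schur. Apply Proposition 8 to this pair with a rate between $\rho(F)$ and $\gamma$, and then apply Proposition 3(i). ∎

The next proof extends to kernels with infinite memory the observation that traces of powers are constant along a line of Schur matrices (see Shakouri et al., 2025, Lem. 9).

**Proof of Theorem 7.** For an $N$-periodic kernel $H$, define the formal power series
$$\widetilde H(\zeta)=\sum_{j\ge0}\zeta^j\,[H(jN+a,b)]_{a,b=0}^{N-1}.$$
This lifting preserves sums and products.

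Let $K$ be $N$-periodic and synchronizing, and fix $\lambda\in E$. Consider (13) for any real $v$ and any real $(\xi,\eta)$ with $\xi^\top X_-+\eta^\top U_-=0$. Let $D(\zeta,\alpha)$ be the determinant of the lift of $I-S(A_\alpha+\lambda B_\alpha K)$. It is a polynomial in $\alpha$ of degree at most $Nn$, and $D(0,\alpha)=1$.

For every real $\alpha$, we have $D\det\widetilde\Phi_\lambda=1$, and $\widetilde\Phi_\lambda$ is holomorphic on the unit disc. Thus $D(\cdot,\alpha)$ converges near zero. Interpolation at $Nn+1$ values of $\alpha$ gives a fixed disc $|\zeta|\le\delta<1$ on which $D$ converges for all $\alpha$, with $|D|\le c(1+|\alpha|)^{Nn}$.

For real $\alpha$, $D$ has no zeros on this disc. By the Borel–Carathéodory inequality, the coefficient of $\zeta$ in $\log D$ is $O(\log(2+|\alpha|))$. This coefficient is a polynomial in $\alpha$, so it is constant. Differentiating it at $\alpha=0$ and using that $v$ is arbitrary, we obtain
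$$\sum_{s=0}^{N-1}\big(\xi^\top\Phi_\lambda+\lambda\eta^\top K\Phi_\lambda\big)(s+N-1,s)=0, \tag{14}$$
where $\Phi_\lambda$ belongs to $(A,B)$.

(i) For $N=1$, (14) reads $\xi^\top+\lambda\eta^\top K(0,0)=0$. Since it holds for two values of $\lambda$, we get $\xi=0$. This is (8).

(ii) Here $\Sigma_{\mathcal D}=\{(F-BK_0,B):B\in\mathbb R^{n\times m}\}$. Take $(A,B)=(F,0)$ and $\xi=-K_0^\top\eta$, with $\eta$ arbitrary. Then $\Phi_\lambda(k,s)=F^{k-s}$, and (14) becomes $NK_0F^{N-1}=\lambda Z$ for a matrix $Z$ independent of $\lambda$. Two values of $\lambda$ force $K_0F^{N-1}=0$. Since $\operatorname{im}F^n\subseteq\operatorname{im}F^{N-1}$, we get $K_0F^n=0$.

Conversely, let $K_0F^n=0$ and let $E$ be finite and real. Cycle through the static gains $K_0/\lambda$, holding each for $n$ steps. After its own $n$ steps, mode $\lambda$ lies in $\operatorname{im}F^n$. This subspace is $F$-invariant and contained in $\ker K_0$, so the mode evolves by the Schur matrix $F$ from then on. ∎

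## 4. Noisy data

We first consider outliers. Suppose that up to $q<T$ of the column triples of $(X_-,U_-,X_+)$ are corrupted arbitrarily. A system is then consistent if it fits at least $T-q$ columns.

**Corollary 13.** *Let $E$ be real and polar. One kernel synchronizes the networks of all these consistent systems on $E$ if and only if (7) holds for every set of $T-q$ columns that is fitted by some system.*

**Proof.** Necessity follows from Theorem 6, applied to each such set. Conversely, each set gives a pair $(F_i,K_i)$ with $F_i$ Schur, and Proposition 8 applies to these finitely many pairs. ∎

Next, suppose that $\|X_+-AX_--BU_-\|\le\bar w$ and that a bound $\|B\|\le\bar b$ is known, both in the spectral norm. Define $F=X_+X_-^R$ and $K_0=U_-X_-^R$ as before. With $\varepsilon=\bar w\|X_-^R\|$, all consistent systems lie in
$$\Sigma(\varepsilon,\bar b)=\{(A,B):\ \|A+BK_0-F\|\le\varepsilon,\ \|B\|\le\bar b\}.$$
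If $T=n$, the consistent set also contains $\Sigma(\bar w/\|X_-\|,\bar b)$.

**Theorem 14.** *Let $E$ consist of $\ell\ge2$ real numbers, let $F$ be Schur, and let $K_0\ne0$. There are $c_1,c_2>0$, depending only on $F$, $K_0$, and $E$, such that the following hold for all $\varepsilon>0$ and $\bar b\ge1$.*

(i) *If $\varepsilon\bar b^{\,n(\ell-1)}\le c_1$, one periodic kernel with finite memory synchronizes the networks of all systems in $\Sigma(\varepsilon,\bar b)$ on $E$.*

(ii) *If any one kernel synchronizes all these networks, then $\varepsilon\bar b^{\,\ell-1}\le c_2$.*

The two exponents agree for $n=1$. We do not determine the best exponent for $n>1$.

**Proof.** (i) Use (9) with $L=n$, taking the eigenvalues of $F$ as the nodes of every block. Let $G_t$ cycle blockwise through the matrices $K_0/\lambda$, $\lambda\in E$. Take $c_1\le1$, so that $\varepsilon\le1$.

For $s=0$, equation (10) is homogeneous. The transition matrix of mode $\lambda$ has norm at most $c\varepsilon$ over its own block, and at most $c\bar b^{\,n}$ over each other block. Put $\delta=(1-\rho(F))/2$. For small $c_1$, the transition over $\ell$ consecutive blocks has norm at most $\delta^{n\ell}$. Hence $\|\hat x(t)\|\le c'\delta^t\|x(0)\|$, with $c'$ uniform over $\Sigma(\varepsilon,\bar b)$.

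Lemma 9(i) gives $|V(k,t)|\le\binom kt\rho(F)^{k-t}$. Therefore
$$\|x(k)\|\le c'(\rho(F)+\delta)^k\|x(0)\|.$$
Choose $N$ with $c'(\rho(F)+\delta)^N\le\frac12$, and restart the protocol every $N$ steps. Every full period halves the state norm, and an incomplete first period contributes a bounded factor.

(ii) Choose unit vectors $\eta$ and $v$ with $\eta^\top K_0=\|K_0\|v^\top$, and put $\lambda_*=\min_E|\lambda|$. For $\lambda\in E$, let
$$B_\lambda=\frac{\lambda_*\bar b}{\lambda}\,v\eta^\top,\qquad\alpha_\lambda=-\frac{\lambda_*\bar b\,\|K_0\|}{\lambda}.$$
Then $(F+\alpha vv^\top,B_\lambda)\in\Sigma(\varepsilon,\bar b)$ whenever $|\alpha-\alpha_\lambda|\le\varepsilon$. Since $\lambda B_\lambda$ is independent of $\lambda$, so is $g_k(\alpha)=v^\top\Phi_\lambda(k,0)v$. This is a monic polynomial of degree $k$.

The sequence $g_k$ is pointwise bounded on each of the $\ell$ intervals. Each interval therefore contains a compact set $J_\lambda$ of measure at least $\varepsilon$ on which the sequence is uniformly bounded.

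The centers $\alpha_\lambda$ are at least $d\bar b$ apart, where $d>0$ depends only on $E$ and $K_0$. For any $z\in\mathbb C$, at least $\ell-1$ centers are at distance at least $d\bar b/2$ from $z$. For these, the mean of $\log|\alpha-z|$ over $J_\lambda$ is at least $\log(d\bar b/(8e))$. This follows from the distance if $\varepsilon\le d\bar b/4$, and from (12) otherwise. The remaining mean is at least $\log(\varepsilon/(2e))$ by (12).

Sum these bounds over the zeros of $g_k$ and let $k\to\infty$. We obtain
$$\frac{\varepsilon}{2e}\Big(\frac{d\bar b}{8e}\Big)^{\ell-1}\le1.$$
This proves (ii). ∎

## 5. Illustrative example

Take the four-node graph of Li and Camlibel (2025), whose nonzero Laplacian eigenvalues form $E=\{1,3,4\}$. Their data satisfy (8), with both sides equal to $4$. They thus determine $A$, as Theorem 7(i) requires.

We instead take $n=m=1$ and the single sample
$$x(0)=1,\qquad u(0)=1,\qquad x(1)=\tfrac14.$$
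Then $F=\frac14$, $K_0=1$, and $\Sigma_{\mathcal D}=\{(\frac14-b,b):b\in\mathbb R\}$. The systems may be arbitrarily unstable, and even the sign of $b$ is unknown. By Theorem 7(ii), no periodic protocol is synchronizing. By Theorem 6, the data are nevertheless informative.

To see the mechanism, first take all nodes equal to $F$ and let $G_t$ cycle through $1,\frac13,\frac14$. For $s=0$, equation (10) becomes $\hat x(t+1)=(\lambda G_t-1)b\,\hat x(t)$. Hence
$$\begin{aligned}
\Phi_1(k,0)&=F^k,\\
\Phi_3(k,0)&=F^k+2bkF^{k-1},\\
\Phi_4(k,0)&=F^k+3bkF^{k-1}+b^2\tbinom k2F^{k-2}.
\end{aligned}$$
All three decay for every $b$. However, these formulas concern only $s=0$, and the gain
$$K(k,k-1)=(z_0+\dots+z_{k-1})(G_{k-1}-G_k)$$
is unbounded.

Lemma 10 removes both defects. We may take $\beta=\frac34$ and $h=1$, so that
$$\Theta(\phi)=\phi-\sum_{k\ge1}\frac{\sin k\phi}{k3^k}.$$
Block $j$ has the three nodes $\frac14$, $w(j\sqrt2)$, and $\bar w(j\sqrt2)$. Let $G_t$ cycle blockwise through $1,\frac13,\frac14$. For each $\lambda\in E$, the coefficient of $\hat x(t)$ in (10) then vanishes once every nine steps, whatever $b$ is. The kernel (9) has exponentially fading memory and synchronizes every consistent network with every rate in $(\frac34,1)$.

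The same sample is not informative for the directed three-cycle, whose nonzero Laplacian eigenvalues are not real. Nor is it informative on $E=[1,4]$, for which $\theta(E)=\frac13$. If a second sample determines $A$, the data are informative on $[1,4]$ exactly when $|A|<3$.

## 6. Conclusion

We characterized the noiseless input-state data that are informative for synchronization by a common linear protocol. For a known real spectrum, the network needs exactly the data that are needed to stabilize one system, although the protocol may have to be aperiodic. Nonreal eigenvalues, or an eigenvalue set of positive capacity, force identification of the state matrix.

Two questions remain. The protocol of Proposition 8 has infinite memory, and we do not know whether a finite-dimensional time-varying protocol can always replace it. The sharp exponent in Theorem 14 is also unknown for $n>1$.
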